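# A damped algorithm for the minimum-norm solution of the proximal split feasibility problem with nonconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a damped self-adaptive algorithm that converges strongly, from any starting point, to the minimum-norm solution of a consistent proximal split feasibility problem in Hilbert spaces. Neither function has to be convex: it is enough that both are weakly sequentially lower semicontinuous and have convex sets of minimizers. The algorithm evaluates global proximal mappings, with parameters tending to infinity and errors tending to zero, and it does not use the operator norm. In infinite dimensions, no deterministic method based on proximal evaluations has this guarantee if the functions are only lower semicontinuous in norm, if a set of minimizers may be nonconvex, or if the proximal parameters have a fixed upper bound. We also treat one nonconvex set of minimizers when a convex relaxation has a unique solution and that solution is feasible.

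**Keywords:** Proximal split feasibility problem; nonconvex function; damped algorithm; minimum-norm solution; strong convergence.

**MSC:** 47J25, 49M37, 65K10, 90C26.

## 1 Introduction

Throughout, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces and $A:\mathcal H_1\to\mathcal H_2$ is a bounded linear operator with adjoint $A^*$. Given closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$, the split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Its standard solver is Byrne's CQ algorithm [2],
$$x_{n+1}=\mathrm{proj}_C\big(x_n-\gamma A^*(I-\mathrm{proj}_Q)Ax_n\big).$$
Wang and Xu [3] multiplied the argument of $\mathrm{proj}_C$ by a factor $1-\alpha_n$ and obtained strong convergence to the solution of least norm. Dang and Gao [4] added a damping step.

The proximal split feasibility problem describes the two sets by proper functions $f:\mathcal H_1\to\mathbb R\cup\{+\infty\}$ and $g:\mathcal H_2\to\mathbb R\cup\{+\infty\}$. It asks for $x$ such that
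$$x\in C:=\arg\min f\quad\text{and}\quad Ax\in Q:=\arg\min g. \tag{1.1}$$
We write $\Gamma$ for its solution set. For convex $f$ and $g$, Moudafi and Thakur [5] gave a weakly convergent method that does not require $\|A\|$. Strongly convergent versions followed in Yao *et al.* [6] and Shehu *et al.* [7]. Zhang and Chen [8] then considered the damped scheme
$$x_{n+1}=(1-\beta_n)x_n+\beta_n\,\mathrm{prox}_{\mu_n\lambda f}\Big((1-\alpha_n)\big(x_n-\mu_nA^*(I-\mathrm{prox}_{\lambda g})Ax_n\big)\Big). \tag{1.2}$$
Here $\alpha_n,\beta_n\in[0,1]$, $h_n=\frac12\|(I-\mathrm{prox}_{\lambda g})Ax_n\|^2$, $l_n=\frac12\|(I-\mathrm{prox}_{\mu_n\lambda f})x_n\|^2$, and
$$\mu_n=\frac{\rho_n(h_n+l_n)}{\|A^*(I-\mathrm{prox}_{\lambda g})Ax_n\|^2+2l_n}.$$
Their main theorem reads as follows.

**Theorem 1.1** ([8, Theorem 3.1]). *Let $f,g$ be proper, lower semicontinuous and convex, with $\Gamma\ne\emptyset$. Suppose that*

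- *(i) $\epsilon\le\rho_n\le 4h_n/(h_n+l_n)-\epsilon$ for some $\epsilon>0$;*
- *(ii) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- *(iii) $0<\liminf_n\beta_n(1-\alpha_n)\le\limsup_n\beta_n(1-\alpha_n)<1$.*

*Then the sequence (1.2) converges strongly to $\mathrm{proj}_\Gamma0$.*

For convex objectives, selection of the minimum-norm solution is now known to be compatible even with accelerated rates; see Shehu [9]. Less is known without convexity. The papers [5, 7] allow one of the two functions to be prox-regular. Chen *et al.* [10] and Gibali *et al.* [11] study nonconvex sets in finite dimensions, and their global results concern stationary points. For a single function, proximal point methods reach global minimizers under substitutes for convexity such as prox-convexity [12] or quasar-convexity [13].

In this paper we obtain the conclusion of Theorem 1.1, with a different damped algorithm, for weakly sequentially lower semicontinuous functions whose *sets of minimizers* are convex (Theorem 3.1). Both functions may be discontinuous and may have infinitely many nonglobal local minimizers. We assume no prox-regularity, growth condition, coercivity or constraint qualification, and no condition on the iterates such as (i). To our knowledge, convergence to the minimum-norm solution was not previously known for this class. The price is that global proximal mappings must be evaluated with parameters tending to infinity. Section 4 gives an extension to nonconvex $C$. Section 5 shows that enlarging the proximal parameter in (1.2) is not enough. It also shows that, in infinite dimensions, no deterministic proximal method can dispense with the weak semicontinuity, the convexity of the sets of minimizers, or the unbounded parameters.

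Several ingredients are borrowed. The algorithm is a dual ascent method with primal averaging, as in Larsson *et al.* [14], and is related to the conditional gradient homotopy of Yurtsever *et al.* [15]. Dual ascent on a nonconvex function is known to act on its convex envelope. The closest work here is that of Andersson *et al.* [16], who obtain subsequential results for a fixed objective in finite dimensions, assuming bounded iterates. The function $\Phi_M$ below is, up to scaling, the conjugate of Asplund's function [17], and Section 5 uses the resisting oracle technique [18]. The additional device in our algorithm is a self-adjusting penalty on the second moment of the proximal points of $g$. It keeps that moment bounded without changing the limit and without knowledge of $\|A\|$.

## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, and $\omega_w(x_n)$ is the set of weak limits of subsequences of $\{x_n\}$. We put $d(u,M)=\inf_{m\in M}\|u-m\|$ and $t_+=\max\{t,0\}$. If $M$ is nonempty, closed and convex, then $z=\mathrm{proj}_Mx$ exactly when $z\in M$ and $\langle x-z,y-z\rangle\le0$ for all $y\in M$. We also use the fact that $x_n\rightharpoonup x$ and $\limsup_n\|x_n\|\le\|x\|$ imply $x_n\to x$.

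**Definition 2.1.** *A proper function $\varphi:\mathcal H\to\mathbb R\cup\{+\infty\}$ has property (W) if it attains its minimum and*
$$x_k\rightharpoonup x,\quad \varphi(x_k)\to\min\varphi\quad\Longrightarrow\quad x\in\arg\min\varphi .$$

Every proper, weakly sequentially lower semicontinuous function with a minimizer has property (W). Under (W), the set $\arg\min\varphi$ is weakly sequentially closed.

For a proper function $\varphi$ bounded below, $\lambda>0$ and $\varepsilon\ge0$, let
$$\mathrm{prox}^{\varepsilon}_{\lambda\varphi}(u)=\Big\{p:\ 2\lambda\varphi(p)+\|p-u\|^2\le\inf_w\big(2\lambda\varphi(w)+\|w-u\|^2\big)+\varepsilon\Big\}.$$
This set is nonempty when $\varepsilon>0$. For $\varepsilon=0$ it is the usual, possibly multivalued, $\mathrm{prox}_{\lambda\varphi}(u)$, which is nonempty when $\varphi$ is weakly sequentially lower semicontinuous.

For a nonempty closed set $M\subset\mathcal H$, define
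$$\Phi_M(x)=\sup_{u}\big\{2\langle u,x\rangle-\|u\|^2+d(u,M)^2\big\}=\|x\|^2+\sup_u\big\{d(u,M)^2-\|u-x\|^2\big\}. \tag{2.1}$$

**Lemma 2.1.** *Let $M\subset\mathcal H$ be nonempty and closed.*

*(1) $\Phi_M$ is convex, $\Phi_M\ge\|\cdot\|^2$, and $\Phi_M=\|\cdot\|^2$ on $M$.*

*(2) If $M$ is convex, then $\Phi_M=+\infty$ outside $M$.*

*(3) If $M=\arg\min\varphi$ for a proper $\varphi$, and $p\in\mathrm{prox}^\varepsilon_{\lambda\varphi}(u)$, then for every $z\in\mathcal H$,*
$$2\lambda\big(\varphi(p)-\min\varphi\big)+\|p\|^2+2\langle u,z-p\rangle\le\Phi_M(z)+\varepsilon .$$

*Proof.* (1) The first expression in (2.1) is a supremum of affine functions of $x$. In the second, $u=x$ gives a nonnegative term, and all terms are nonpositive when $x\in M$.

(2) For $x\notin M$ and $t>0$, take $u=x+t(x-\mathrm{proj}_Mx)$. Then $d(u,M)^2-\|u-x\|^2=(1+2t)\,d(x,M)^2$, which is unbounded in $t$.

(3) Comparing $p$ with the points of $M$ and then using (2.1), we get
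$$2\lambda\big(\varphi(p)-\min\varphi\big)+\|p-u\|^2\le d(u,M)^2+\varepsilon\le\Phi_M(z)-2\langle u,z\rangle+\|u\|^2+\varepsilon .$$
Expanding $\|p-u\|^2$ gives the claim. □

The next lemma takes the place of the demiclosedness principle used in the convex theory.

**Lemma 2.2.** *Let $\varphi$ have property (W) and let $M=\arg\min\varphi$. Let $\pi_n$ be finitely supported probability measures on $\mathcal H$ whose means satisfy $m_n\rightharpoonup m$. If $\int\min\{1,\varphi-\min\varphi\}\,d\pi_n\to0$, then*
$$\Phi_M(m)\le\liminf_{n\to\infty}\int\|p\|^2\,d\pi_n(p).$$

*Proof.* Fix $u\in\mathcal H$. We first show that
$$\liminf_{n\to\infty}\int\|p-u\|^2\,d\pi_n(p)\ge d(u,M)^2. \tag{2.2}$$
We may assume $d(u,M)>0$. Let $0<r<d(u,M)^2$. There is $\delta\in(0,1]$ such that $\varphi(p)-\min\varphi\ge\delta$ whenever $\|p-u\|^2\le r$. Otherwise this ball would contain a weakly convergent minimizing sequence, and hence, by (W), a point of $M$. Consequently,
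$$\|p-u\|^2\ge r\Big(1-\delta^{-1}\min\{1,\varphi(p)-\min\varphi\}\Big)\quad\text{for all }p\in\mathcal H.$$
Integrating, and letting $n\to\infty$ and then $r\uparrow d(u,M)^2$, proves (2.2).

The integral in (2.2) equals $\int\|p\|^2d\pi_n-2\langle u,m_n\rangle+\|u\|^2$. Therefore
$$\liminf_{n\to\infty}\int\|p\|^2d\pi_n\ge2\langle u,m\rangle-\|u\|^2+d(u,M)^2,$$
and it remains to take the supremum over $u$. □

## 3 Main result

In this section $f$ and $g$ are proper functions for which (1.1) is consistent. The parameters are sequences $\{\alpha_n\}\subset(0,1]$, $\{\lambda_n\}\subset(0,\infty)$ and $\{\varepsilon_n\}\subset[0,1]$.

**Algorithm 3.1.** *Choose $x_1\in\mathcal H_1$ and $y_1\in\mathcal H_2$. Set $s_1=\|y_1\|^2$, $\mu_1=1$ and $R_0=0$. For $n\ge1$, compute*
$$R_n=\max\{R_{n-1},\,1+\|y_n\|^2\},\qquad \eta_n=\alpha_n+(s_n-R_n)_+,\qquad v_n=\mu_n(Ax_n-y_n),$$
*and pick any points*
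$$p_n\in\mathrm{prox}^{\varepsilon_n}_{\lambda_nf}(-A^*v_n),\qquad q_n\in\mathrm{prox}^{\varepsilon_n/\eta_n}_{(\lambda_n/\eta_n)g}(v_n/\eta_n). \tag{3.1}$$
*Define the step size and the damping parameter by*
$$\gamma_n=\frac{\alpha_n}{1+\|Ap_n-q_n\|^2+\|q_n\|^2+s_n^2},\qquad \mu_{n+1}=\mu_n+\gamma_n,\qquad \beta_n=\frac{\gamma_n}{\mu_{n+1}}, \tag{3.2}$$
*and update*
$$\begin{aligned}
x_{n+1}&=(1-\beta_n)x_n+\beta_np_n,\\
y_{n+1}&=(1-\beta_n)y_n+\beta_nq_n,\\
s_{n+1}&=(1-\beta_n)s_n+\beta_n\|q_n\|^2 .
\end{aligned} \tag{3.3}$$

The choices in (3.1) are always possible if $\varepsilon_n>0$. If $f$ and $g$ are weakly sequentially lower semicontinuous, one may take $\varepsilon_n=0$.

**Theorem 3.1.** *Let $f$ and $g$ have property (W), let $C=\arg\min f$ and $Q=\arg\min g$ be convex, and let $\Gamma\neq\emptyset$. Suppose that*

- *(a) $\alpha_n\to0$ and $\sum_{n}\alpha_n=\infty$;*
- *(b) $\lambda_n\to\infty$ and $\varepsilon_n\to0$.*

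*Then every sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to the minimum-norm solution $x^*=\mathrm{proj}_\Gamma0$. Moreover, $y_n\to Ax^*$ and*
$$\|Ax_n-y_n\|=o\Big(\big(\textstyle\sum_{k<n}\alpha_k\big)^{-1/2}\Big). \tag{3.4}$$

*Proof.* The convexity of $C$ and $Q$ is used only in Step 4.

Let $\psi(t)=\frac12(t_+)^2$, with $\psi(+\infty)=+\infty$. On $\mathbb R$ this function is convex and nondecreasing, and its derivative $t_+$ is $1$-Lipschitz. Put
$$d_n=Ap_n-q_n,\qquad \omega_n=(s_n-R_n)_+,\qquad \psi_n=\psi(s_n-R_n),$$
$$\Delta_n=\big(f(p_n)-\min f\big)+\big(g(q_n)-\min g\big).$$
Define $\sigma_1=\|x_1\|^2$ and $\sigma_{n+1}=(1-\beta_n)\sigma_n+\beta_n\|p_n\|^2$. By (3.2),
$$\mu_{n+1}(1-\beta_n)=\mu_n,\qquad \mu_{n+1}\beta_n=\gamma_n,\qquad \mu_{n+1}=1+\sum_{k\le n}\gamma_k. \tag{3.5}$$

Let $\pi_n$ be the probability measure that puts mass $1/\mu_n$ at $x_1$ and mass $\gamma_k/\mu_n$ at $p_k$ for each $k<n$. By (3.5), it has mean $x_n$ and second moment $\sigma_n$. In particular, $\|x_n\|^2\le\sigma_n$. The measure $\pi_n'$ built in the same way from $y_1,q_1,\dots,q_{n-1}$ has mean $y_n$ and second moment $s_n$. We study the quantity
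$$E_n=\sigma_n+\psi_n+\mu_n\|Ax_n-y_n\|^2 .$$

**Step 1. A one-step inequality.** Let $z\in\mathcal H_1$ be such that $a=\Phi_C(z)$ and $b=\Phi_Q(Az)$ are finite. Apply Lemma 2.1(3) to $p_n$ and to $q_n$, and multiply the second inequality by $\eta_n$:
$$\begin{aligned}
2\lambda_n\big(f(p_n)-\min f\big)+\|p_n\|^2+2\langle v_n,Ap_n-Az\rangle&\le a+\varepsilon_n,\\
2\lambda_n\big(g(q_n)-\min g\big)+\eta_n\|q_n\|^2+2\langle v_n,Az-q_n\rangle&\le\eta_nb+\varepsilon_n .
\end{aligned}$$
Since $\eta_n=\alpha_n+\omega_n$, their sum is
$$2\lambda_n\Delta_n+\|p_n\|^2+2\langle v_n,d_n\rangle+\omega_n(\|q_n\|^2-b)+\alpha_n\|q_n\|^2\le a+\alpha_nb+2\varepsilon_n. \tag{3.6}$$

From (3.3) and (3.5) we have $v_{n+1}=v_n+\gamma_nd_n$, and
$$\begin{aligned}
\|v_{n+1}\|^2&=\|v_n\|^2+2\gamma_n\langle v_n,d_n\rangle+\gamma_n^2\|d_n\|^2,\\
\mu_{n+1}\sigma_{n+1}&=\mu_n\sigma_n+\gamma_n\|p_n\|^2 .
\end{aligned} \tag{3.7}$$
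As $R_{n+1}\ge R_n$ and $\psi'$ is $1$-Lipschitz,
$$\psi_{n+1}\le\psi(s_{n+1}-R_n)\le\psi_n+\beta_n\omega_n(\|q_n\|^2-s_n)+\tfrac12\beta_n^2(\|q_n\|^2-s_n)^2 .$$
Convexity of $\psi$ gives $\omega_n(b-s_n)\le\psi(b-R_n)-\psi_n$. Inserting this and multiplying by $\mu_{n+1}$, we obtain
$$\mu_{n+1}\psi_{n+1}\le\mu_n\psi_n+\gamma_n\Big[\psi(b-R_n)+\omega_n(\|q_n\|^2-b)+\tfrac12\beta_n(\|q_n\|^2-s_n)^2\Big]. \tag{3.8}$$

The rule (3.2) controls the second-order terms. Indeed, $\beta_n\le\gamma_n$ and $(\|q_n\|^2-s_n)^2\le\|q_n\|^4+s_n^2$, so
$$\gamma_n\|d_n\|^2+\tfrac12\beta_n(\|q_n\|^2-s_n)^2\le\gamma_n(\|d_n\|^2+s_n^2)+\gamma_n\|q_n\|^4\le\alpha_n+\alpha_n\|q_n\|^2. \tag{3.9}$$
Note that $\mu_nE_n=\mu_n\sigma_n+\mu_n\psi_n+\|v_n\|^2$. Adding (3.7) and (3.8), and then using (3.9) and (3.6), we find
$$\mu_{n+1}E_{n+1}+2\gamma_n\lambda_n\Delta_n\le\mu_nE_n+\gamma_n\big[a+\psi(b-R_n)+\alpha_n(1+b)+2\varepsilon_n\big]. \tag{3.10}$$

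**Step 2. Boundedness, and growth of $\mu_n$.** Take $z\in\Gamma$, so that $a=\|z\|^2$ and $b=\|Az\|^2$. Both $E_1$ and the bracket in (3.10) are at most
$$K=\max\{E_1,\ a+\tfrac12b^2+b+3\}.$$
Summing (3.10) gives
$$\mu_{n+1}E_{n+1}+2\sum_{k\le n}\gamma_k\lambda_k\Delta_k\le K\mu_{n+1}. \tag{3.11}$$
Thus $E_n\le K$ for all $n$. It follows that $\|x_n\|^2\le\sigma_n\le K$ and $\|Ax_n-y_n\|^2\le K/\mu_n\le K$. Hence $\{y_n\}$ is bounded, and $R_n$ increases to a finite limit $R$. Since $\psi_n\le K$, we also have
$$s_n\le L:=R+\sqrt{2K}.$$

By the description of $\sigma_{n+1}$ and $s_{n+1}$ as second moments,
$$\sum_{k\le n}\gamma_k\|p_k\|^2\le K\mu_{n+1},\qquad\sum_{k\le n}\gamma_k\|q_k\|^2\le L\mu_{n+1}.$$
Therefore (3.2) yields
$$\sum_{k\le n}\alpha_k=\sum_{k\le n}\gamma_k\big(1+\|d_k\|^2+\|q_k\|^2+s_k^2\big)\le\big(1+2\|A\|^2K+3L+L^2\big)\mu_{n+1}. \tag{3.12}$$
By (a), $\mu_n\to\infty$, and so $Ax_n-y_n\to0$.

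**Step 3. The weak cluster points.** Define
$$J(z)=\Phi_C(z)+\psi\big(\Phi_Q(Az)-R\big),\qquad z\in\mathcal H_1 .$$
This function is finite on $\Gamma$. Whenever $J(z)<\infty$, the bracket in (3.10) tends to $J(z)$. Sum (3.10), divide by $\mu_{n+1}$, and use $\sum_{k\le n}\gamma_k=\mu_{n+1}-1\to\infty$. This gives
$$\limsup_{n\to\infty}\|x_n\|^2\le\limsup_{n\to\infty}E_n\le\inf J. \tag{3.13}$$

For $n>N$, inequality (3.11) shows that
$$\int\min\{1,f-\min f\}\,d\pi_n\le\frac{\mu_N}{\mu_n}+\frac1{\mu_n}\sum_{N\le k<n}\gamma_k\Delta_k\le\frac{\mu_N}{\mu_n}+\frac{K}{2\inf_{k\ge N}\lambda_k}.$$
Letting $n\to\infty$ and then $N\to\infty$, we see from (b) that the integral tends to zero. The same argument applies to $g$ and $\pi_n'$.

Suppose now that $x_{n_j}\rightharpoonup\bar x$. Then $y_{n_j}\rightharpoonup A\bar x$, and Lemma 2.2 gives
$$\Phi_C(\bar x)\le\liminf_j\sigma_{n_j},\qquad\Phi_Q(A\bar x)\le\liminf_js_{n_j}\le L .$$
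Since $\psi$ is continuous and nondecreasing and $R_n\to R$,
$$J(\bar x)\le\liminf_j(\sigma_{n_j}+\psi_{n_j})\le\limsup_nE_n\le\inf J. \tag{3.14}$$
Also $1+\|y_n\|^2\le R$ for all $n$. We have proved that
$$J(\bar x)=\min J\quad\text{and}\quad\|A\bar x\|^2\le R-1\qquad\text{for every }\bar x\in\omega_w(x_n). \tag{3.15}$$

Every subsequence of $\{x_n\}$ has a weakly convergent subsequence, so (3.14) also implies $\liminf_n(\sigma_n+\psi_n)\ge\min J$. Comparing with (3.13), we get $\mu_n\|Ax_n-y_n\|^2\to0$. Together with (3.12), this proves (3.4).

**Step 4. Identification of the limit.** The sets $C$ and $Q$ are closed and convex, hence so is $\Gamma$. By Lemma 2.1,
$$J(z)=\|z\|^2+\psi(\|Az\|^2-R)\ \text{ for }z\in\Gamma,\qquad J(z)=+\infty\ \text{ for }z\notin\Gamma.$$
Let $\bar x\in\omega_w(x_n)$. By (3.15), $\bar x\in\Gamma$ and $J(\bar x)=\|\bar x\|^2$. Given $z\in\Gamma$, the point $w=\bar x+\tau(z-\bar x)$ lies in $\Gamma$ and satisfies $\|Aw\|^2\le R$ for all small $\tau>0$. Hence
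$$\|\bar x\|^2=J(\bar x)\le J(w)=\|\bar x+\tau(z-\bar x)\|^2 .$$
Expanding and letting $\tau\downarrow0$ gives $\langle\bar x,z-\bar x\rangle\ge0$. Thus $\bar x=\mathrm{proj}_\Gamma0=x^*$.

The bounded sequence $\{x_n\}$ therefore converges weakly to $x^*$, and $\min J=\|x^*\|^2$. By (3.13), $\limsup_n\|x_n\|\le\|x^*\|$. Hence $x_n\to x^*$, and consequently $y_n\to Ax^*$. □

**Remark 3.1.** We compare Theorem 3.1 with earlier results and describe its scope.

- It applies to every problem covered by Theorem 1.1. The only condition on $\{\alpha_n\}$ is (ii), while (i) and (iii) have no counterpart. The errors $\varepsilon_n$ need not be summable, and $\lambda_n$ may grow arbitrarily slowly.
- It also applies to all lower semicontinuous quasiconvex functions and, in finite dimensions, to all lower semicontinuous functions with a unique minimizer, provided $\Gamma\ne\emptyset$.
- On $\mathbb R^d$ or $\ell^2$ it admits every sum $\sum_i\varphi_i(x_i)$ that vanishes somewhere, where each $\varphi_i\ge0$ is lower semicontinuous and its zero set is an interval. Examples are truncated quadratic losses and the number of violated constraints $x_i\in[a_i,b_i]$. For such sums, (3.1) splits into scalar problems. For a general nonconvex function, (3.1) is a global minimization and may be expensive.
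- Since $v_{n+1}=v_n+\gamma_n(Ap_n-q_n)$, an iteration uses $A$, $A^*$ and each proximal mapping once. The norm $\|A\|$ appears only in the proof.
- The average $x_n$ may lie outside the domain of $f$. However, any $\hat x_n\in\mathrm{prox}^{\varepsilon_n}_{\lambda_nf}(x_n)$ satisfies
$$2\lambda_n\big(f(\hat x_n)-\min f\big)+\|\hat x_n-x_n\|^2\le\|x^*-x_n\|^2+\varepsilon_n .$$
So $\hat x_n\to x^*$ and $f(\hat x_n)-\min f=o(1/\lambda_n)$. The same holds for $g$ and $y_n$.
- For $\alpha_n=1/\log(n+2)$, estimate (3.4) is $o(\sqrt{\log n/n})$. It concerns the coupling residual, not $\|x_n-x^*\|$, and we do not claim a gain in speed for convex data.

## 4 Generalization

We now drop the convexity of $C$. Theorem 5.1 below shows that some further assumption is then unavoidable. We express it through the convex problem
$$\min\{\Phi_C(x):\ Ax\in Q\}. \tag{4.1}$$
By Lemma 2.1(1), this is a relaxation of $\min\{\|x\|^2:x\in\Gamma\}$.

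**Theorem 4.1.** *Let $f$ and $g$ have property (W), let $Q$ be convex, let $\Gamma\ne\emptyset$, and assume (a) and (b). Let $\{x_n\}$ be generated by Algorithm 3.1.*

*(1) The sequence $\{x_n\}$ is bounded, (3.4) holds, and every $\bar x\in\omega_w(x_n)$ solves (4.1).*

*(2) If (4.1) has a unique solution $x^*$ and $x^*\in C$, then $x^*$ is the unique element of least norm in $\Gamma$, and $x_n\to x^*$.*

*Proof.* Steps 1–3 of the preceding proof apply unchanged. By Lemma 2.1, $J(z)=\Phi_C(z)+\psi(\|Az\|^2-R)$ if $Az\in Q$, and $J(z)=+\infty$ otherwise.

Let $\bar x\in\omega_w(x_n)$. By (3.15), $A\bar x\in Q$ and $\min J=J(\bar x)=\Phi_C(\bar x)$. Let $Az\in Q$ and put $w=\bar x+\tau(z-\bar x)$. For small $\tau>0$ we have $Aw\in Q$ and $\|Aw\|^2\le R$, so
$$\Phi_C(\bar x)\le J(w)=\Phi_C(w)\le(1-\tau)\Phi_C(\bar x)+\tau\Phi_C(z).$$
Hence $\Phi_C(\bar x)\le\Phi_C(z)$, which proves (1).

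In case (2), $\|x^*\|^2=\Phi_C(x^*)<\Phi_C(z)=\|z\|^2$ for all $z\in\Gamma\setminus\{x^*\}$. By (1), $x_n\rightharpoonup x^*$ and $\min J=\|x^*\|^2$. Now (3.13) gives strong convergence. □

The hypothesis of (2) can be checked with a multiplier, as in [16].

**Corollary 4.1.** *In the setting of Theorem 4.1, let $x^*\in\Gamma$ and $v\in\mathcal H_2$ satisfy $\langle v,y-Ax^*\rangle\le0$ for all $y\in Q$. If $x^*$ is the only point of $C$ nearest to $-A^*v$, then $x^*$ is the unique minimum-norm solution and $x_n\to x^*$.*

*Proof.* Put $u=-A^*v$ and
$$\ell(x)=2\langle u,x\rangle-\|u\|^2+d(u,C)^2=\|x^*\|^2-2\langle v,Ax-Ax^*\rangle .$$
If $Ax\in Q$, then $\Phi_C(x)\ge\ell(x)\ge\|x^*\|^2=\Phi_C(x^*)$. So $x^*$ solves (4.1), and every solution $x$ satisfies $\Phi_C(x)=\ell(x)$.

Fix such an $x$, and put $w=x-x^*$ and $u_k=u+w/k$. Since $C$ is weakly sequentially closed, it contains a point $z_k$ nearest to $u_k$. By (2.1),
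$$\ell(x)=\Phi_C(x)\ge\|z_k\|^2+2\langle u_k,x-z_k\rangle\ge\ell(x)+\tfrac2k\langle w,x-z_k\rangle ,$$
where the last step uses $\|z_k-u\|\ge d(u,C)$. Thus $\langle w,x-z_k\rangle\le0$.

Also $\|z_k-u\|\le d(u,C)+2\|w\|/k$. Every weak cluster point of $\{z_k\}$ is therefore a point of $C$ nearest to $u$, so $z_k\rightharpoonup x^*$. It follows that $\|w\|^2\le0$, and Theorem 4.1(2) applies. □

For example, let $f$ be the indicator function of the vectors in $\mathbb R^d$ with at most $k$ nonzero entries, and let $Q$ be a single point. Then $\Phi_C$ is the square of the $k$-support norm of [19]. Suppose that $x^*\in\Gamma$ has exactly $k$ nonzero entries. The corollary applies if some vector in the range of $A^*$ agrees with $x^*$ on its support and has all its other entries smaller in modulus than every nonzero entry of $x^*$.

## 5 Counterexamples

We first show that no prescribed growth of the proximal parameter makes an iteration of the form (1.2) work for the class of Theorem 3.1, even in the plane.

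**Example 5.1.** Let $g=0$. Fix any sequences $\alpha_n\in(0,1/16]$ with $\alpha_n\to0$, $\beta_n\in[0,1]$ and $\lambda_n>0$, and consider in $\mathbb R^2$ the iteration
$$x_{n+1}\in(1-\beta_n)x_n+\beta_n\,\mathrm{prox}_{\lambda_nf}\big((1-\alpha_n)x_n\big),\qquad x_1=(1,\tfrac12).$$
Put $c_m=2^{-m}$. Choose $1=N_1<N_2<\cdots$ with $\alpha_n\le c_m/8$ for $n\ge N_m$. Then choose $t_m>0$ with $2\lambda_nt_m\le c_m^2/64$ for $n<N_{m+1}$. Let $f=0$ on $\mathbb R\times\{0\}$, let $f(1,c_m)=t_m$ for $m\ge1$, and let $f=+\infty$ elsewhere. This function is lower semicontinuous, its minimizers form a line, and $x^*=0$.

Suppose that $N_m\le n<N_{m+1}$ and $x_n=(1,\xi)$ with $\xi\ge c_m$. Put $\xi'=(1-\alpha_n)\xi\ge15c_m/16$. The function $2\lambda_nf+\|\cdot-(1-\alpha_n)x_n\|^2$ is at most $(\xi'-c_m)^2+c_m^2/32$ at $(1,c_m)$. At any point whose second coordinate is at most $c_m/2$, it is at least
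$$(\xi'-c_m/2)^2\ge(\xi'-c_m)^2+3c_m^2/16 .$$
So every proximal point has the form $(1,c_l)$ with $l\le m$, and $x_{n+1}=(1,\xi'')$ with $\xi''\ge c_m$. By induction, the first coordinate of $x_n$ is always $1$, and $\{x_n\}$ does not converge to $x^*$.

We now turn to arbitrary methods. Fix $A$ and $g$. At step $n$, a *deterministic proximal method* makes a query $(u,\lambda)\in\mathcal H_1\times(0,\infty)$. It receives the whole set $\mathrm{prox}_{\lambda f}(u)$, together with the values of $f$ on this set and at $u$. It then outputs a point $x_n$. Queries and outputs may depend in any way on $A$, $g$ and the answers received so far. The method *solves* a class of functions $f$ if, for each member, $\{x_n\}$ converges strongly to the minimum-norm solution of (1.1).

Algorithm 3.1, with $\varepsilon_n=0$ and a fixed selection rule, is such a method. In each part of the next theorem, just one of the requirements of Theorem 3.1 is relaxed.

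**Theorem 5.1.** *Let $\mathcal H_1$ be infinite-dimensional and let $e_0\in\mathcal H_1$ be a unit vector.*

*(1) Let $g=0$. No deterministic proximal method solves the class of norm lower semicontinuous functions that have exactly one minimizer and whose proximal sets are all nonempty.*

*(2) Let $\mathcal H_2=\mathbb R$, $A=\langle\cdot,e_0\rangle$ and $g=|\cdot|$. No deterministic proximal method solves the class of indicator functions of compact sets for which $\Gamma$ has exactly one element of least norm.*

*(3) Let $g=0$ and $\Lambda>0$. No deterministic proximal method whose queries all satisfy $\lambda\le\Lambda$ solves the class of weakly sequentially lower semicontinuous functions with exactly one minimizer.*

*Proof.* Suppose that a method solves the class in question. The three cases share one construction, with $c_j=2^{-j}$ and $a_1=0$.

At stage $j$ we define a set $D_j$ and assign values to its points, as specified below. Let $f_j$ take the assigned values on $D_1\cup\dots\cup D_j$ and the value $+\infty$ elsewhere. It will belong to the class, with a minimum-norm solution $b_j$. Run the method on $f_j$ and choose $n_j>n_{j-1}$, where $n_0=0$, such that
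$$\|x_{n_j}-b_j\|<1. \tag{5.1}$$
Then set $a_{j+1}=a_j+c_je_j$ with a fresh vector $e_j$.

Here a unit vector is *fresh* if it is orthogonal to $e_0$, to all fresh vectors chosen before it, and to the first $n_i$ query points of the run on $f_i$, for every $n_i$ already fixed. When a stage needs infinitely many fresh vectors, we choose them so that an infinite-dimensional subspace remains available.

Let $a=\lim_ja_j$. The function $f_\infty$ takes the assigned values on $\bigcup_jD_j$, a value specified below at $a$, and $+\infty$ elsewhere. In each case we check that $f_\infty$ belongs to the class and has minimum-norm solution $a$. By orthogonality, we will also have $\|b_j-a\|\ge2$.

Let $(u,\lambda)$ be one of the first $n_j$ queries of the run on $f_j$, and put $F=2\lambda f_\infty+\|\cdot-u\|^2$. Every $p\in\operatorname{dom}f_\infty\setminus\operatorname{dom}f_j$ will have the form
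$$p=a_j+w+\tau e_0,\qquad w\perp u,\ a_j,\ e_0,\qquad\|w\|\ge c_j,\qquad|\tau|\le c_j/2, \tag{5.2}$$
with $\tau=0$ in cases (1) and (3). In particular $p\ne u$, so $f_\infty(u)=f_j(u)$. We shall verify that
$$F(p)>\min_{D_j}F\quad\text{for all such }p. \tag{5.3}$$
Then $f_j$ and $f_\infty$ give the same answer to each of these queries, so the two runs coincide through step $n_j$. By (5.1), the run on $f_\infty$ satisfies $\|x_{n_j}-a\|>1$ for every $j$, which is a contradiction.

**Case (1).** Take fresh vectors $h_j,h_{j1},h_{j2},\dots$ and put
$$b_j=a_j+2h_j,\qquad D_j=\{b_j\}\cup\{a_j\pm r_{ji}h_{ji}:i\ge1\},\qquad r_{ji}=\frac{c_j}2\sqrt{\frac i{i+1}} .$$
Assign the value $t_j$ to $b_j$ and the value $t_j+2^{-i}$ to $a_j\pm r_{ji}h_{ji}$, starting from $t_1=0$. Once $n_j$ is fixed, choose $0<\kappa_j\le\kappa_{j-1}/2$, where $\kappa_0=1$, so that $8\lambda\kappa_j\le c_j^2$ for each of the first $n_j$ queries. Put $t_{j+1}=t_j-\kappa_j$ and $f_\infty(a)=\lim_it_i$. Then $f_\infty(a)\ge t_j-2\kappa_j$ for all $j$. The only minimizer of $f_j$ is $b_j$, and the only minimizer of $f_\infty$ is $a$.

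The points of $\operatorname{dom}f_j$ are uniformly separated, so $f_j$ is lower semicontinuous. A sequence of points taken from sets $D_j$ with $j\to\infty$ converges weakly to $a$. Thus $a$ is the only possible norm accumulation point of $\operatorname{dom}f_\infty$, and $f_\infty$ is lower semicontinuous as well.

To see that the proximal sets are nonempty, let $(u,\lambda)$ be arbitrary for the moment. As $i\to\infty$, both numbers $F(a_j\pm r_{ji}h_{ji})$ tend to
$$L_j=2\lambda t_j+\|a_j-u\|^2+c_j^2/4 .$$
The smaller of the two is at most $L_j+2^{1-i}\lambda-c_j^2/(4(i+1))$, which is less than $L_j$ for large $i$. So $F$ attains its minimum over $D_j$ at some $z_j$, and $F(z_j)<L_j$. In particular, $\mathrm{prox}_{\lambda f_j}(u)\neq\emptyset$. Since $z_j\rightharpoonup a$ and $f_\infty(z_j)\ge f_\infty(a)$, we have $\liminf_jF(z_j)\ge F(a)$. Hence $F$ attains its infimum at $a$ or at some $z_j$, and $\mathrm{prox}_{\lambda f_\infty}(u)\ne\emptyset$.

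Finally, for one of the first $n_j$ queries and $p$ as in (5.2),
$$F(p)\ge2\lambda(t_j-2\kappa_j)+\|a_j-u\|^2+c_j^2\ge L_j+c_j^2/4 .$$
This proves (5.3).

**Case (2).** Let $D_j=\{a_j\pm\frac12c_je_0\}$, and add to $D_1$ a point $b=2h$ with $h$ fresh. All values are zero, including $f_\infty(a)$. The domains of $f_j$ and $f_\infty$ are compact. For $f_j$ we have $\Gamma=\{b\}$, so $b_j=b$. For $f_\infty$ we have $\Gamma=\{a,b\}$ and $\|a\|^2=1/3<\|b\|^2$. For $p$ as in (5.2),
$$F(p)\ge\|a_j-u\|^2+c_j^2-c_j|\langle u,e_0\rangle|>\|a_j-u\|^2+\tfrac14c_j^2-c_j|\langle u,e_0\rangle| .$$
The right-hand side is the smaller of the two values $F(a_j\pm\frac12c_je_0)$, which proves (5.3).

**Case (3).** Let $D_j=\{a_j,b_j\}$, where $b_j=a_j+2h_j$ with $h_j$ fresh. Assign the value $c_j^2/(4\Lambda)$ to $a_j$ and the value $c_j^2/(8\Lambda)$ to $b_j$, and put $f_\infty(a)=0$. The only minimizer of $f_j$ is $b_j$, and the only minimizer of $f_\infty$ is $a$.

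The domain of $f_j$ is finite, and every sequence of distinct points of $\operatorname{dom}f_\infty$ converges weakly to $a$. So all these functions are weakly sequentially lower semicontinuous. For $p$ as in (5.2), the bound $\lambda\le\Lambda$ gives
$$F(p)\ge\|a_j-u\|^2+c_j^2>\|a_j-u\|^2+\tfrac12c_j^2\ge F(a_j).$$
This proves (5.3) and the theorem. □
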